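# A Short Proof of the FPTAS for the Extended Knapsack Sharing Problem with a Fixed Number of Agents

Claude

*Autonomous unpublished manuscript*

*Abstract* In the *extended knapsack sharing problem* (XKSP), agents with separate sets of items fill one knapsack so as to maximize a welfare function of their profits. Kataoka and Yamada gave a *fully polynomial time approximation scheme* (FPTAS) for a fixed number of agents and a monotone, super-homogeneous welfare function that can be evaluated in constant time and vanishes whenever some agent has zero profit. We give a short, self-contained proof of this result without the last condition. It rests on one list recurrence, in which items are taken in order of increasing profit and each rounding error is charged to the item being added. No subproblems, scaled instances or geometric grids are needed. For two agents with $n_1$ and $n_2$ items, the scheme uses $O((n_1^3+n_2^3)/\epsilon+n_1^2n_2^2/\epsilon^2)$ arithmetic operations, which improves the original bound.

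**Keywords:** Combinatorial optimization, knapsack sharing problem, dynamic programming, approximate Pareto set, FPTAS

## 1. Introduction

Suppose that $K$ agents share a knapsack of capacity $C$. Agent $k$ owns the items $N_k=\{1,\dots,n_k\}$, where item $j$ has weight $w_{kj}$ and profit $p_{kj}$. For $S\subseteq N_k$, write $w_k(S):=\sum_{j\in S}w_{kj}$ and $p_k(S):=\sum_{j\in S}p_{kj}$. A packing is judged by a *welfare function* $\phi:R_+^K\to R_+$ of the agents' profits. Until Subsection 4.3 we take $K=2$, so that the *extended knapsack sharing problem* [6] reads as follows.

$$\text{XKSP}:\quad\text{Maximize}\quad \phi\bigl(p_1(S_1),p_2(S_2)\bigr)\tag{1.1}$$

$$\text{subject to}\quad w_1(S_1)+w_2(S_2)\le C,\qquad S_k\subseteq N_k,\quad k=1,2.\tag{1.2}$$

The choice $\phi=\min\{z_1,z_2\}$ gives the *knapsack sharing problem* (KSP) of [13, 14]. Two further cases are named in [6]:

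- the *multiplicative* problem (MKSP), with $\phi=z_1z_2$;
- the *quadratic* problem (QKSP), with $\phi=z_1^2+z_2^2$.

The main result of Kataoka and Yamada [6, Theorem 4.1] is an FPTAS for XKSP. Their assumptions, recalled in Section 2, include that $\phi$ is monotone and super-homogeneous of degree $r$. They obtain at least $1-r\epsilon$ times the optimum in

$$O\bigl((n_1^4+n_2^4)/\epsilon+n_1^3n_2^3/\epsilon^2\bigr)\text{ time and }O\bigl((n_1^3+n_2^3)/\epsilon\bigr)\text{ space},\tag{1.3}$$

and they extend the scheme to every fixed $K$. The difficulty is that an agent's profit in an optimal solution is unknown even in order of magnitude, so the profit scaling of Ibarra and Kim [4] and Lawler [7] has no scale to work with. The proof in [6] therefore creates a subproblem for each choice of the agents' most profitable packed items. Each subproblem is scaled, reformulated through inverse knapsack problems, and solved by dynamic programming (DP).

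Multiobjective optimization offers another route. Papadimitriou and Yannakakis [10] developed the theory of approximate Pareto sets, and Mittal and Schulz [8] obtained approximation schemes for combined objectives by searching such sets. For XKSP it suffices to have, for each agent, a Pareto set that is approximate in profit and exact in weight, called *one-exact* by Herzel et al. [3]. The fast knapsack algorithms of Chan [1] and Jin [5] also approximate profit as a function of capacity, by considerably more elaborate means.

The shortest earlier construction of such a set that we know uses a geometric grid, as in Woeginger [12] and Erlebach, Kellerer and Pferschy [2]. After each of $n$ items, one keeps a lightest subset in every profit interval $[(1+\delta)^t,(1+\delta)^{t+1})$. The losses multiply, so one must track a factor $(1+\delta)^j$, choose $\delta$ of order $\epsilon/n$, bound the compounded loss, and estimate the number of intervals by logarithms. That number grows with the size of the profits. Thus this argument, as it stands, does not give a bound like (1.3), which depends only on $n_1,n_2$ and $\epsilon$.

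We prove the result of [6] with a different algorithm, which has the same guarantee and smaller time and space bounds. Its framework is classical: the lists of subsets go back to Nemhauser and Ullmann [9], keeping a lightest subset per profit interval is Sahni's *interval partitioning* [11], and the final search follows the principle of [8]. Our contribution is the following rule, of which we know no earlier use.

> Take the items in order of increasing profit. Round only those subsets that are about to receive the current item, using intervals whose width is $\epsilon$ times the profit of that item.

Each item then pays for its own rounding, so the same factor $1-\epsilon$ holds at every stage. The ordering leaves at most $j/\epsilon$ intervals at stage $j$. These two observations replace the decomposition and scaling of [6]. They also remove the auxiliary accuracy $\delta$, the compounding estimate and the logarithms of the geometric argument.

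Section 2 lists the assumptions. Section 3 gives the recurrence and the only lemma, Section 4 derives the FPTAS, and Section 5 concludes. No result from the literature is used in the proofs.

## 2. Assumptions

We need the following conditions.

B₁. The weights, the profits and $C$ are positive integers.

B₂. $\phi$ is non-decreasing in each coordinate.

B₃. One evaluation of $\phi$ takes $O(1)$ time.

B₄. For a given constant $r\ge1$, we have $\phi(\lambda z)\ge\lambda^r\phi(z)$ for all $z\in R_+^K$ and $\lambda\in[0,1]$.

These are assumptions A₁, A₅, A₇ and A₈ of [6], with the last restricted to $\lambda\le1$. KSP satisfies them with $r=1$, and MKSP and QKSP with $r=2$. We do not impose the other assumptions of [6]. In particular, $\phi$ need not vanish when one argument is zero (A₆ there), a condition that QKSP does not meet.

As in (1.3), time counts arithmetic operations, including comparisons and integer parts, and space counts stored numbers. Throughout, $\epsilon\in(0,1]$ is rational.

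## 3. DP-based Algorithm for a Single Agent

We construct a short list of subsets that can stand in for all subsets of one agent's items. In this section we drop the index $k$ and number the items so that

$$p_1\le p_2\le\dots\le p_n.\tag{3.1}$$

### 3.1. Recurrence

Start with $\mathcal L_0:=\{\emptyset\}$. For $j=1,\dots,n$, give each $T\in\mathcal L_{j-1}$ the *label*

$$\left\lfloor \frac{p(T)}{\epsilon p_j}\right\rfloor.\tag{3.2}$$

For each label that occurs, choose one set of minimum weight among the members of $\mathcal L_{j-1}$ with that label. Let $\mathcal R_j$ be the family of chosen sets, and put

$$\mathcal L_j:=\mathcal L_{j-1}\cup\{R\cup\{j\}\mid R\in\mathcal R_j\}.\tag{3.3}$$

Thus $\mathcal L_j$ consists of subsets of $\{1,\dots,j\}$, and no set is ever removed from the list.

### 3.2. Accuracy

**Lemma 3.1.** *For $0\le j\le n$ and every $S\subseteq\{1,\dots,j\}$, there is a set $T\in\mathcal L_j$ with*

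$$w(T)\le w(S)\quad\text{and}\quad p(T)\ge(1-\epsilon)p(S).$$

*Proof:* We use induction on $j$. For $j=0$, take $T=\emptyset$. Let $j\ge1$. If $j\notin S$, the claim follows from the induction hypothesis and $\mathcal L_{j-1}\subseteq\mathcal L_j$.

If $j\in S$, let $T'\in\mathcal L_{j-1}$ be the set that the hypothesis provides for $S\setminus\{j\}$, and let $R\in\mathcal R_j$ have the same label as $T'$. Then $w(R)\le w(T')$ and $p(R)\ge p(T')-\epsilon p_j$. Hence $T:=R\cup\{j\}\in\mathcal L_j$ satisfies

$$w(T)\le w(T')+w_j\le w(S),$$

$$p(T)\ge p(T')+(1-\epsilon)p_j\ge(1-\epsilon)p(S).\qquad\square$$

### 3.3. Complexity

By (3.1), every $T\in\mathcal L_{j-1}$ has $p(T)\le(j-1)p_j$. The labels at stage $j$ are therefore integers between $0$ and $(j-1)/\epsilon$. So this stage adds at most $(j-1)/\epsilon+1\le j/\epsilon$ sets, and

$$|\mathcal L_n|\le1+n^2/\epsilon.\tag{3.4}$$

We store a new set $R\cup\{j\}$ as its weight, its profit, the index $j$ and a pointer to $R$. Its items can be recovered in $O(n)$ time by following the pointers. Each stage is one pass through the list, with an array holding the lightest set seen for each label. Including the sorting, $\mathcal L_n$ is built in $O(n^3/\epsilon)$ time and $O(n^2/\epsilon)$ space. The computation involves only subset sums and the quotients in (3.2), so all numbers have length polynomial in that of the input and $\epsilon$.

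## 4. FPTAS for XKSP

Let $z^*$ be the optimal value of XKSP. An FPTAS must find a feasible solution of value at least $(1-\epsilon)z^*$ in time polynomial in the input size and $1/\epsilon$.

### 4.1. Approximation algorithm

The algorithm builds one list for each agent and returns the best pair that fits.

> **Algorithm** `Pair_Lists`
>
> *Input:* The items of both agents, the capacity $C$, and $\epsilon\in(0,1]$.
>
> *Output:* A feasible solution of XKSP and its value $z^\dagger$.
>
> Step 1. For $k=1,2$, sort $N_k$ as in (3.1) and run the recurrence (3.3). Call the final list $\mathcal L^{(k)}$.
>
> Step 2. Among the pairs $(T_1,T_2)\in\mathcal L^{(1)}\times\mathcal L^{(2)}$ with $w_1(T_1)+w_2(T_2)\le C$, output one that maximizes $\phi(p_1(T_1),p_2(T_2))$, together with this maximum $z^\dagger$.

Step 2 always has a candidate, namely $(\emptyset,\emptyset)$. By Subsection 3.3, Step 1 takes $O((n_1^3+n_2^3)/\epsilon)$ time. By (3.4) and B₃, Step 2 examines $O(n_1^2n_2^2/\epsilon^2)$ pairs in constant time each, and it needs to remember only the best one. The algorithm therefore uses

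$$O\bigl((n_1^3+n_2^3)/\epsilon+n_1^2n_2^2/\epsilon^2\bigr)\text{ time and }O\bigl((n_1^2+n_2^2)/\epsilon\bigr)\text{ space}.\tag{4.1}$$

### 4.2. Proof of the FPTAS

**Theorem 4.1.** *Under B₁–B₄, `Pair_Lists` returns, within the bounds (4.1), a feasible solution of the two-agent XKSP with*

$$z^\dagger\ge(1-\epsilon)^rz^*\ge(1-r\epsilon)z^*.$$

*Run with $\epsilon/r$ in place of $\epsilon$, it is therefore an FPTAS.*

*Proof:* Let $(S_1,S_2)$ be optimal, and let $T_k\in\mathcal L^{(k)}$ be the set given by Lemma 3.1 for $S_k$. Since

$$w_1(T_1)+w_2(T_2)\le w_1(S_1)+w_2(S_2)\le C,$$

the pair $(T_1,T_2)$ is a candidate in Step 2. By B₂ and B₄,

$$z^\dagger\ge\phi\bigl(p_1(T_1),p_2(T_2)\bigr)\ge\phi\bigl((1-\epsilon)p_1(S_1),(1-\epsilon)p_2(S_2)\bigr)\ge(1-\epsilon)^rz^*.$$

Finally, $z^*\ge0$, and $(1-\epsilon)^r\ge1-r\epsilon$ by Bernoulli's inequality. $\square$

### 4.3. More than two agents

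With $K$ agents, XKSP asks to maximize $\phi(p_1(S_1),\dots,p_K(S_K))$ subject to $\sum_kw_k(S_k)\le C$. We build $K$ lists in Step 1 and search their product in Step 2.

**Theorem 4.2.** *Let $K$ be fixed and assume B₁–B₄. The $K$-agent algorithm returns a feasible solution of value at least $(1-r\epsilon)z^*$ in*

$$O\Bigl(\frac{n_1^3+\dots+n_K^3}{\epsilon}+\frac{n_1^2\cdots n_K^2}{\epsilon^K}\Bigr)\text{ time and }O\Bigl(\frac{n_1^2+\dots+n_K^2}{\epsilon}\Bigr)\text{ space}.$$

*Run with $\epsilon/r$ in place of $\epsilon$, it is an FPTAS.*

*Proof:* Apply Lemma 3.1 to each component of an optimal solution. The resulting tuple lies in the product of the lists, and it is feasible because no weight increases. Its profit vector is at least $1-\epsilon$ times the optimal one in every coordinate. By B₂ and B₄, its value is at least $(1-\epsilon)^rz^*\ge(1-r\epsilon)z^*$. The time and space bounds follow from Subsection 3.3, since at most $\prod_k(1+n_k^2/\epsilon)$ tuples are examined, each in constant time. $\square$

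## 5. Conclusion

We have reproved the FPTAS of Kataoka and Yamada for every fixed number of agents, assuming only B₁–B₄. The proof consists of one induction, a count of labels, and a comparison with an optimal solution. It also lowers every exponent of $n_k$ in their time and space bounds by one, an improvement of the kind asked for in the conclusion of [6]. Two matters lie outside this note.

- We have not tried to minimize the running time. It would be interesting to obtain shorter lists by an equally short argument.
- The search in Step 2 is exponential in $K$, as is the one in [6]. Nothing is claimed here for the case in which $K$ is part of the input.
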